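# A short proof of the mirror approximation for structured selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Marquis and Jansen on the mirror correction of Mallows' Cp in structured variable selection. According to that result, the unknown means in the correction may be replaced by zero, at a cost that is negligible compared with the prediction error. The proof consists of one pointwise inequality and an application of Cauchy–Schwarz, and it yields a bound for every sample size. A second contribution concerns the noise. The original argument relies on a bounded second derivative that is not among its listed assumptions, and the listed assumptions alone turn out to be insufficient. The present proof works under a weaker condition, which is shown to be necessary. It therefore covers every noise density in the original class for which the statement is true.

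**Keywords**

Sparsity; Structured selection; Mallows' Cp; Mirror effect; Random threshold

## 1 Introduction

In sparse, high-dimensional regression, procedures such as the lasso [8] and the group lasso [11] are often used only to choose the variables, whose values are then estimated by least squares. The number of variables can be finetuned with an information criterion, for instance Mallows' Cp [5]. The classical penalty is too small for this purpose, because the selection favours components with large errors. The excess is described by generalised degrees of freedom [10]. For normal errors, these have been studied in best subset selection [9] and in least squares after lasso selection [7]. Jansen [3] analyses the excess under sparsity and calls it the mirror effect.

The mirror depends on the unknown signal. Marquis and Jansen [6, Proposition 3.2] describe a structured selection by random thresholds, and state that each mean can then be set to zero in its own contribution to the mirror, with an error of smaller order than the prediction error. The result has since been applied to tree selection [4]. Its proof, the only one we know for random thresholds, builds a bound in three parts for a second difference. This involves a comparison of parabolas at shifted thresholds, the position of local extrema, and a limit argument for conditional expectations.

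The main contribution of this paper is a proof that needs none of these steps. From [6] we retain the random thresholds, the second difference, the cut at twice the threshold and an elementary tail bound. The simplification comes from comparing the two sides of the cut directly with two lower bounds on the prediction error. One is the energy of the selected noise. The other is, up to a constant, the ideal risk of Donoho and Johnstone [1].

A second contribution settles the scope of the result. The proof in [6] uses $\max_x|G''(x)|$ as a finite constant (see Remark A.2 there), where $G$ is the function defined in (3) below. Its finiteness does not follow from the assumptions listed in [6], and without any further condition the statement is false, even for best $k$ selection. We prove it under a condition that is implied by the boundedness of $G''$ and that cannot be weakened.

Section 2 recalls the mirror effect. Section 3 lists the assumptions and states the main result, Proposition 3.2, whose complete proof is Appendix A. Section 4 and Appendix B deal with the necessity of the condition on the noise, and play no part in that proof.

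## 2 The mirror effect

### 2.1 The signal-plus-noise model

Let $\boldsymbol Y=\boldsymbol\mu+\boldsymbol\varepsilon$, where $\boldsymbol\mu\in\mathbb R^n$ is fixed. A procedure, structured or not, selects a data-dependent set $\boldsymbol S\subset\{1,\dots,n\}$ of size $k$. Writing $\mathrm I$ for an indicator, the least squares estimator on this set is $\widehat\mu_{k,i}=Y_i\,\mathrm I(i\in\boldsymbol S)$. Its prediction error is

$$
\mathrm{PE}(\widehat{\boldsymbol\mu}_k)=\frac1n\sum_{i=1}^nE\left[\varepsilon_i^2\,\mathrm I(i\in\boldsymbol S)+\mu_i^2\,\mathrm I(i\notin\boldsymbol S)\right].\tag{1}
$$

### 2.2 The mirror and the information criterion

With error variance $\sigma^2$, a fixed set of $k$ components carries an expected noise energy $k\sigma^2$. The mirror is the normalised surplus due to the selection,

$$
m_k=\frac1n\sum_{i=1}^nE\left[(\varepsilon_i^2-\sigma^2)\,\mathrm I(i\in\boldsymbol S);\boldsymbol\mu\right],\tag{2}
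$$

where the argument after the semicolon is the mean of $\boldsymbol Y$. The corrected criterion of [3, 6] adds $2m_k$ to the non-studentised Cp, which is $n^{-1}\|\boldsymbol Y-\widehat{\boldsymbol\mu}_k\|_2^2+2k\sigma^2/n-\sigma^2$.

## 3 Approximating the mirror in structured selection

### 3.1 Assumptions on the noise and the selection

The first four assumptions are those of [6], with the same labels.

**(A1)** The errors are independent and have a common distribution, not depending on $n$, with mean zero and variance $\sigma^2$.

**(A2)** Their density $f$ is symmetric and unimodal, $f'$ is bounded, and $f(u)=o(u^{-4})$ as $|u|\to\infty$.

**(A3)** The signal is asymptotically sparse, in the sense of Section 3.3.

**(A4)** When the other observations are held fixed, $\mathrm I(i\in\boldsymbol S)$ is a non-decreasing function of $|Y_i|$.

For real $x$, define

$$
g(x)=(x^2-\sigma^2)f(x),\qquad G(x)=\int_{-\infty}^xg(u)\,du,\qquad V(x)=\int_x^\infty u^2f(u)\,du.\tag{3}
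$$

The function $V$ is non-increasing. Since $g$ is even and integrates to zero, $G(-x)=-G(x)=\int_x^\infty g(u)\,du$. By (A2), there is a constant $A$ such that $|g(x)|\leqslant A\min(1,x^{-2})$. Hence

$$
|g(x)|\leqslant A,\qquad |G(x)|\leqslant A/|x|.\tag{4}
$$

In place of the boundedness of $G''$ used in [6], we impose the following weaker condition.

**(A5)** There is a constant $K$ such that $|g(x)|\leqslant K\sqrt{V(x)}$ for all real $x$.

### 3.2 The mirror in terms of random thresholds

For given values of the other observations, let $T_{k,i}$ be the infimum of the magnitudes $|Y_i|$ at which component $i$ is selected. By (A4), almost surely,

$$
i\in\boldsymbol S\iff|Y_i|\geqslant T_{k,i}.
$$

By (A1), $T_{k,i}$ is independent of $\varepsilon_i$, and its distribution does not involve $\mu_i$. Infinite thresholds are allowed, with $G(\infty)=V(\infty)=0$.

Write $a_i=|\mu_i|$. Given $T_{k,i}=t$, component $i$ is selected when $\varepsilon_i\geqslant t-\mu_i$ or $\varepsilon_i\leqslant-t-\mu_i$. Integration over these two half-lines, using the symmetry of $f$, gives

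$$
E\left[\varepsilon_i^2\,\mathrm I(i\in\boldsymbol S)\right]=E\left[V(T_{k,i}-a_i)+V(T_{k,i}+a_i)\right]\tag{5}
$$

and

$$
m_k=-\frac1n\sum_{i=1}^nE\left[G(T_{k,i}-a_i)+G(T_{k,i}+a_i)\right].\tag{6}
$$

### 3.3 Asymptotic sparsity

The signal, the size $k$ and the procedure may all vary with $n$. Put

$$
B_k=\frac1n\sum_{i=1}^na_i^2\,P(a_i<2T_{k,i}),\qquad\eta_k=\max_{1\leqslant i\leqslant n}E(1/T_{k,i}).
$$

Assumption (A3) requires that, as $n\to\infty$,

$$
B_k=o\left[\mathrm{PE}(\widehat{\boldsymbol\mu}_k)\right]\qquad\text{and}\qquad\eta_k\to0.\tag{7}
$$

These are conditions (11) and (12) of [6]. It also requires $\|\boldsymbol\mu\|_2^2/n$ to stay between two positive constants, which our proof does not use.

### 3.4 The approximation and its error

**Definition 3.1** ([6]) *With $\boldsymbol\mu^{[-i]}$ denoting $\boldsymbol\mu$ with its $i$th entry set to zero, the approximate mirror is*

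$$
\widetilde m_k=\frac1n\sum_{i=1}^nE\left[(\varepsilon_i^2-\sigma^2)\,\mathrm I(i\in\boldsymbol S);\boldsymbol\mu^{[-i]}\right].
$$

Setting $\mu_i$ to zero leaves the distribution of $T_{k,i}$ unchanged, so the calculation leading to (6) also gives

$$
\widetilde m_k=-\frac2n\sum_{i=1}^nE\,G(T_{k,i}).\tag{8}
$$

**Proposition 3.2** *(main result) Assume (A1), (A2), (A4) and (A5), and let $\kappa=E\min(1,\varepsilon_1^2)>0$. For all $n$, $k$ and $\boldsymbol\mu$ with $\eta_k<\infty$,*

$$
|\widetilde m_k-m_k|\leqslant2K\sqrt{B_k\,\mathrm{PE}(\widehat{\boldsymbol\mu}_k)}+\frac{4A}{\kappa}\,\eta_k\,\mathrm{PE}(\widehat{\boldsymbol\mu}_k).\tag{9}
$$

*In particular, if (A3) holds as well, then*

$$
|\widetilde m_k-m_k|=o\left[\mathrm{PE}(\widehat{\boldsymbol\mu}_k)\right]\quad\text{as }n\to\infty.\tag{10}
$$

Appendix A contains the proof. The result of [6], with the hypothesis used in its proof written out, is a special case.

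**Corollary 3.3** *Assume (A1) and (A2). If $G''$ is bounded, then (A5) holds, so that (A3) and (A4) imply (10).*

**Proof.** For $x\leqslant\sigma$ we have $|g(x)|\leqslant A$ and $V(x)\geqslant V(\sigma)$. Here $V(\sigma)>0$, as a density with variance $\sigma^2$ cannot be supported on $[-\sigma,\sigma]$. For $x>\sigma$ we use the standard argument for Glaeser's inequality [2]. Let $M=\sup|G''|=\sup|g'|$. Since $g\geqslant0$ on $[x,\infty)$,

$$
V(x)\geqslant\int_x^\infty g(u)\,du\geqslant\int_0^{g(x)/M}\left[g(x)-Ms\right]ds=\frac{g(x)^2}{2M}.\qquad\square
$$

## 4 The condition on the noise

For normal errors with density $\phi_\sigma$, we have $G(x)=-\sigma^2x\phi_\sigma(x)$, and Corollary 3.3 applies. In general, however, (A2) admits densities that lose almost all of their height over very short intervals far out in the tail. When a threshold lies at such a drop, a tiny mean can multiply the selected noise energy by a large factor. Assumption (A5) is exactly what is needed to exclude this.

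**Proposition 4.1** *There are densities that satisfy (A2) but not (A5). For independent errors with any such density, there are signals $\boldsymbol\mu$ and sizes $k$, depending on $n$, for which the selection of the $k$ largest $|Y_i|$ satisfies (A3) and (A4), while*

$$
\frac{m_k-\widetilde m_k}{\mathrm{PE}(\widehat{\boldsymbol\mu}_k)}\to1.
$$

The construction is in Appendix B. Thus, under (A1) and (A2), conclusion (10) holds for all signals and selections satisfying (A3) and (A4) if and only if the density satisfies (A5). Like [6, Proposition 3.2], this concerns any sequence of sizes $k$ obeying (A3). The sizes in the construction are not claimed to minimise the prediction error.

## 5 Conclusion

The approximation of the mirror follows from one elementary inequality for each component. The resulting bound (9) has one term for each of the two sparsity conditions in (7). Its constants depend on the noise density only, so it holds uniformly over signals, model sizes and selection procedures, including group selection. The condition on the density under which it is obtained is the weakest possible within the class (A2).

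# Appendices

## A Proof of Proposition 3.2

**Proof.** By (6) and (8), $m_k-\widetilde m_k=n^{-1}\sum_{i=1}^nE\,D(T_{k,i},a_i)$, where

$$
D(t,a)=2G(t)-G(t-a)-G(t+a)=\int_0^a\left[g(t-s)-g(t+s)\right]ds.
$$

Let $t>0$ and $a\geqslant0$. As $V$ is non-increasing, the integral form and (A5) give $|D(t,a)|\leqslant2Ka\sqrt{V(t-a)}$.

If $a\geqslant2t$, all three arguments of $G$ have modulus at least $t$, so $|D(t,a)|\leqslant4A/t$ by (4). In the same case, the integral form gives $|D(t,a)|\leqslant2Aa\leqslant Aa^2/t$. Therefore, in all cases,

$$
|D(t,a)|\leqslant2Ka\,\mathrm I(a<2t)\sqrt{V(t-a)}+\frac{4A}{t}\min(1,a^2).\tag{11}
$$

Next, the prediction error has the two lower bounds

$$
\frac1n\sum_{i=1}^nE\,V(T_{k,i}-a_i)\leqslant\mathrm{PE}(\widehat{\boldsymbol\mu}_k),\qquad\frac\kappa n\sum_{i=1}^n\min(1,a_i^2)\leqslant\mathrm{PE}(\widehat{\boldsymbol\mu}_k).\tag{12}
$$

The first follows from (1) and (5). The second holds because the loss of component $i$, selected or not, is at least $\min(\varepsilon_i^2,a_i^2)\geqslant\min(1,\varepsilon_i^2)\min(1,a_i^2)$.

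Now put $(t,a)=(T_{k,i},a_i)$ in (11), take expectations and average over $i$. Cauchy–Schwarz, applied to the first term, yields

$$
|m_k-\widetilde m_k|\leqslant2K\sqrt{B_k}\left[\frac1n\sum_{i=1}^nE\,V(T_{k,i}-a_i)\right]^{1/2}+\frac{4A\eta_k}{n}\sum_{i=1}^n\min(1,a_i^2).
$$

Substitution of (12) proves (9), and (7) turns (9) into (10). $\square$

**Remark A.1** *If $|G''|\leqslant M$, the argument is shorter still. The integral form gives $|D(t,a)|\leqslant Ma^2$, essentially the bound noted in [6, Remark A.2]. The first term of (11) can then be replaced by $Ma^2\,\mathrm I(a<2t)$. Without using $V$ or Cauchy–Schwarz, we obtain*

$$
|\widetilde m_k-m_k|\leqslant MB_k+\frac{4A}{\kappa}\,\eta_k\,\mathrm{PE}(\widehat{\boldsymbol\mu}_k).
$$

*If all non-zero $|\mu_i|$ are at least $a_0>0$, this bound holds for every density in (A2), with $2A/a_0$ in place of $M$, because $|D(t,a)|\leqslant2Aa$.*

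## B Proof of Proposition 4.1

**Proof.** *A density violating (A5).* Let $\psi$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\delta_j=2^{-3^j}$ and a normalising constant $c$, put

$$
f(u)=c\sum_{j\geqslant1}\delta_j\,\psi\!\left(\frac{|u|-j}{\delta_j}\right).
$$

This density is smooth, symmetric and unimodal, and it decays faster than any power. The intervals $[j,j+\delta_j]$ are disjoint, so $|f'|\leqslant c\sup|\psi'|$. Hence (A2) holds. For $j>\sigma$ we have $g(j)\geqslant c(j^2-\sigma^2)\delta_j$. On the other hand, since $\delta_{j+1}=\delta_j^3$,

$$
V(j)\leqslant c(j+1)^2\delta_j^2+c\sum_{l>j}(l+1)^3\delta_l=\mathcal O(j^2\delta_j^2).
$$

So $g(j)^2/V(j)\to\infty$, and (A5) fails.

*Choice of a threshold and a mean.* Now let $f$ be any density satisfying (A2) but not (A5). Its support is unbounded, since otherwise $G''$ would be bounded and Corollary 3.3 would give (A5). Thus $V$ is positive everywhere.

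Choose $t_j$ with $g(t_j)^2>j^2V(t_j)$. As $g$ is bounded, $V(t_j)\to0$, and so $t_j\to\infty$. Put $\alpha_j=g(t_j)/j$. For all large $j$, we have $0<\alpha_j\leqslant1<t_j$ and $f(t_j)>0$. By unimodality, again for large $j$,

$$
W_j:=V(t_j-\alpha_j)\geqslant\alpha_j(t_j-\alpha_j)^2f(t_j)\geqslant\tfrac12\alpha_jg(t_j)=\tfrac12j\alpha_j^2.
$$

It follows that $V(t_j+\alpha_j)\leqslant V(t_j)<\alpha_j^2=o(W_j)$. Also, $-G(x)/V(x)\to1$ as $x\to\infty$, by (3). The risk of a component with mean $a$ at a fixed threshold $t$ is

$$
r(t,a)=V(t-a)+V(t+a)+a^2P(|a+\varepsilon_1|<t).
$$

Both $r(t_j,\alpha_j)$ and $D(t_j,\alpha_j)$ are therefore $W_j[1+o(1)]$. We conclude that

$$
\frac1{t_j}\to0,\qquad\frac{\alpha_j^2}{r(t_j,\alpha_j)}\to0,\qquad\frac{D(t_j,\alpha_j)}{r(t_j,\alpha_j)}\to1.\tag{13}
$$

*Realisation by best $k$ selection.* Fix a large $j$, write $(t,a)=(t_j,\alpha_j)$, and set

$$
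\boldsymbol\mu=(\sqrt n,a,\dots,a),\qquad p=P(|a+\varepsilon_1|\geqslant t),\qquad k=\lceil pn\rceil.
$$

Then $1\leqslant\|\boldsymbol\mu\|_2^2/n\leqslant2$. Assumption (A4) holds, and $T_{k,i}$ is the $k$th largest of the $|Y_l|$ with $l\neq i$.

The density of $|a+\varepsilon_1|$ is at least $f(t)>0$ on $(0,t+a)$. So $0<p<1$, and $t$ is the unique upper $p$-quantile. By the law of large numbers, $T_{k,i}\to t$ in probability as $n\to\infty$, since $Y_1$ changes any count by at most one. This limit and those below are uniform in $i$, because the thresholds with $i\geqslant2$ share one distribution.

If $T_{k,i}\leqslant x$, then at least $n-k$ of the other $n-1$ observations lie in $[-x,x]$. Markov's inequality for the number of pairs of such observations gives

$$
P(T_{k,i}\leqslant x)\leqslant\binom{n-1}{2}\binom{n-k}{2}^{-1}\left[2f(0)x\right]^2.
$$

The ratio of binomial coefficients is bounded for large $n$. Hence $1/T_{k,i}$ is uniformly integrable, and $\eta_k\to1/t$.

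The first component contributes $P(2T_{k,1}>\sqrt n)$ to $B_k$, at most $\sigma^2/n+P(|Y_1|<T_{k,1})$ to the prediction error, and $\mathcal O(1/n)$ to $m_k-\widetilde m_k$. All three tend to zero. For the other components, we use that $a<2t$ and that $r(\cdot,a)$ and $D(\cdot,a)$ are bounded and continuous. As $n\to\infty$ with $j$ fixed, this gives

$$
\eta_k\to\frac1{t_j},\qquad\frac{B_k}{\mathrm{PE}(\widehat{\boldsymbol\mu}_k)}\to\frac{\alpha_j^2}{r(t_j,\alpha_j)},\qquad\frac{m_k-\widetilde m_k}{\mathrm{PE}(\widehat{\boldsymbol\mu}_k)}\to\frac{D(t_j,\alpha_j)}{r(t_j,\alpha_j)}.\tag{14}
$$

Finally, choose a strictly increasing sequence $n_j$ such that the three quantities in (14) are within $1/j$ of their limits whenever $n\geqslant n_j$. Use the $j$th construction for $n_j\leqslant n<n_{j+1}$. By (13), the resulting sequence satisfies (A3), and $(m_k-\widetilde m_k)/\mathrm{PE}(\widehat{\boldsymbol\mu}_k)\to1$. $\square$
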